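# FINITE SAMPLE ERROR ANALYSIS FOR MULTIVARIATE KERNEL ESTIMATORS OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

Wand (1992) gave a closed form for the asymptotic mean integrated squared error of a kernel estimator of a normal mixture density with a full window width matrix $H$. We determine how far this formula can be from the exact error. Suppose that the dimension is at least two and the kernel is a square integrable, spherically symmetric density with unit variance and finite fourth moment. Over all sample sizes, and all mixtures of at most $k$ components whose covariance matrices dominate $\Sigma_0$, the largest relative error has exact order $\min(1,\tau+\lambda k^{1/2})$, where $\tau$ and $\lambda$ are the trace and largest eigenvalue of $H\Sigma_0^{-1}$. The constants depend only on the kurtosis of the kernel. If the components share a covariance matrix then $k^{1/2}$ is replaced by $1+\log k$. We also extend the formula to higher orders, with remainders that are bounded uniformly in the weights and means. For compactly supported kernels the resulting series converges to the exact error.

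KEYWORDS: Density estimation, mean integrated squared error, normal mixture, sign changes, window width matrix.

## 1. INTRODUCTION

Normal mixtures are the usual testing ground for kernel density estimators, because they take a great variety of shapes and their error criteria can be written down. Theorem 1 of Wand (1992) expresses the asymptotic mean integrated squared error (AMISE) of a $d$-variate estimator as a double sum of traces over the mixture components. It applies to any spherically symmetric kernel and any window width matrix. The approximation is justified by fixing the density and letting the window width shrink, which leaves open whether it is accurate over the family as a whole.

There is reason for caution. Marron & Wand (1992) computed the exact mean integrated squared error (MISE) for univariate mixtures and Gaussian-based kernels, and found that AMISE can be poor when the density has fine structure. For the normal kernel, exact multivariate expressions are given by Wand & Jones (1993). Chacón, Duong & Wand (2011) extended the exact and asymptotic formulae to density derivatives, and Chacón & Duong (2015) gave recursions for the functionals involved. These results treat one mixture at a time. Finite sample upper bounds on MISE over classes of univariate densities are given by Hjort & Ushakov (2026), but they do not bound the relative error of AMISE.

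Our aim is to replace Wand's approximation by a two-sided finite sample inequality, and to show that its relative error has the best possible order. The bound involves neither the means nor the weights of the mixture. The obstacle to such a bound is that the terms of the double sum can nearly cancel, so that a remainder which is small for each component may be large for the mixture. We show that $k$ components can cancel by a factor of at most $\exp(26k^{1/2})$, in any dimension, and that the order of this exponent is attained.

The nearest inequality that we know of is due to Erdélyi (2006). It bounds derivatives of linear combinations of $k$ univariate normal densities with one variance and coefficients of either sign. In that setting it would give an error bound linear in $k$, where we obtain $1+\log k$.

Several ideas in our proofs are borrowed. Kalai, Moitra & Valiant (2010) count zeros of sums of normal densities by means of the heat equation, and such counts are applied to approximation problems in the preprint *Sharp Gaussian Approximation on the Line* (2026). Following regions of constant sign backwards in time is a classical device for parabolic equations (Matano, 1982). Root-exponential rates arising from geometrically spaced scales go back to Newman (1964). Gauss quadrature is a standard way to discretize a mixing distribution (see Ma, Wu & Yang, 2024).

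The error bound and its converse are in Section 2, and the cancellation inequality is in Section 3. Section 4 gives higher order formulae and Section 5 compares the minima of AMISE and MISE. Section 6 describes the least favourable densities. All proofs are in the appendix.

## 2. EXACT AND ASYMPTOTIC ERROR

### 2.1. General Densities

Given independent observations $X_1,\ldots,X_n$ with density $f$ on $\mathbb R^d$, and a positive definite matrix $H$, let

$$\hat f(x;H)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=|H|^{-1/2}K(H^{-1/2}x).$$

Write $R(g)=\int g^2$. Let $Z$ be the first coordinate of a vector with density $K$, and put $m_j=EZ^j$. We assume throughout that $K$ is a spherically symmetric probability density with $R(K)<\infty$ and $m_4<\infty$.

Let $\tilde g(t)=\int e^{it^Tx}g(x)\,dx$ and $q=q(t)=t^THt$. Then $\tilde K_H=\kappa(q)$, where $\kappa(u)=E\cos(u^{1/2}Z)$. Define

$$Q_j(g)=(2\pi)^{-d}\int q^j|\tilde g|^2\,dt.$$

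The usual Fourier calculation (Watson & Leadbetter, 1963) gives

$$\mathrm{MISE}=V-n^{-1}R(K_H*f)+\mathrm{ISB},\tag{2.1}$$

where

$$V=n^{-1}|H|^{-1/2}R(K),\qquad \mathrm{ISB}=(2\pi)^{-d}\int\{1-\kappa(q)\}^2|\tilde f|^2\,dt.$$

If $f$ has a square integrable Hessian matrix $G_f$, then $Q_2(f)=\int\mathrm{tr}^2(HG_f)$ and

$$\mathrm{AMISE}=V+B,\qquad B=B(f)=\tfrac14m_2^2Q_2(f).$$

We study the relative error

$$\Delta=1-\frac{\mathrm{MISE}}{\mathrm{AMISE}}=\frac{n^{-1}R(K_H*f)+(B-\mathrm{ISB})}{V+B}.\tag{2.2}$$

### 2.2. Normal Mixture Densities

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density and suppose that

$$f=\sum_{l=1}^kg_l,\qquad g_l(x)=w_l\phi_{\Sigma_l}(x-\mu_l),\qquad w_l>0,\quad\sum_l w_l=1.\tag{2.3}$$

For a pair $(l,l')$ write $A=(\Sigma_l+\Sigma_{l'})^{-1}$ and $\delta=\mu_l-\mu_{l'}$. Wand's theorem states that

$$\begin{aligned}\mathrm{AMISE}=V+\tfrac14m_2^2\sum_{l,l'}&w_lw_{l'}\phi_{\Sigma_l+\Sigma_{l'}}(\delta)\\&\times\big[2\,\mathrm{tr}\{HAHA(I-2\delta\delta^TA)\}+\mathrm{tr}^2\{HA(I-\delta\delta^TA)\}\big].\end{aligned}\tag{2.4}$$

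Its accuracy is governed by

$$\tau=\max_l\mathrm{tr}(H\Sigma_l^{-1}),\qquad\lambda=\max_l\lambda_{\max}(H\Sigma_l^{-1}),\qquad\rho=\max_lB(\phi_{\Sigma_l})/V.$$

Here $\rho$ is the largest ratio of asymptotic squared bias to variance for a single component. It is proportional to $n$.

Our results have two versions. In the *general case* the $\Sigma_l$ are arbitrary, and in the *common covariance case* they are all equal. Put

$$L_k=\begin{cases}k^{1/2}&\text{in the general case},\\1+\log k&\text{in the common covariance case}.\end{cases}$$

**THEOREM 1.** *Let $f$ be given by (2.3). If $d\ge2$ then, for every $n$ and $H$,*

$$0\le1-\frac{\mathrm{MISE}}{\mathrm{AMISE}}\le\frac{m_4}{m_2}\Big[\tau+10\lambda\min\{L_k,\log(e+\rho)\}\Big].\tag{2.5}$$

*For $d=1$ this holds after adding $(2m_2\tau)^{1/2}$ to the right-hand side. For every $d$,*

$$0\le1-\frac{\mathrm{ISB}}{B}\le\frac{m_4}{m_2}\Big(\frac\tau6+10\lambda L_k\Big).\tag{2.6}$$

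The extra term for $d=1$ comes from $n^{-1}R(K_H*f)$.

For the converse, fix a positive definite $\Sigma_0$. Let $\mathscr M_k$ be the class of mixtures with at most $k$ components for which every $\Sigma_l-\Sigma_0$ is nonnegative definite. In the common covariance case we also require the $\Sigma_l$ to be equal. Let $\tau_0,\lambda_0,\rho_0$ be the values of $\tau,\lambda,\rho$ for $\phi_{\Sigma_0}$. They are upper bounds for $\tau,\lambda,\rho$ on $\mathscr M_k$.

**THEOREM 2.** *There is an absolute constant $c>0$ such that, for all $d,k,n,K,H$ and $\Sigma_0$ with $\rho_0\ge1$, some $f\in\mathscr M_k$ satisfies*

$$1-\frac{\mathrm{MISE}}{\mathrm{AMISE}}\ge c\min\Big(1,\;m_2\big[\tau_0+\lambda_0\min\{L_k,d^{-1}\log\rho_0\}\big]\Big).$$

Since $\rho_0\to\infty$ with $n$, the two theorems give, for $d\ge2$,

$$c\,\eta\le\sup_{n\ge1}\ \sup_{f\in\mathscr M_k}\Delta\le10\,\frac{m_4}{m_2^2}\,\eta,\qquad\eta=\min\{1,m_2(\tau_0+\lambda_0L_k)\}.\tag{2.7}$$

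The kurtosis $m_4/m_2^2$ is at most 3 for the normal kernel and for the kernels proportional to $(1-x^Tx)_+^p$, $p>0$. For these, (2.7) determines the worst case up to absolute constants. For example, take the normal kernel, $\Sigma_0=I$ and $H=h^2I$, and allow $d\ge2$, $k$ and $h$ to vary. Then the relative error of (2.4) tends to zero uniformly if and only if $h^2(d+k^{1/2})\to0$. In the common covariance case the condition is $h^2(d+\log k)\to0$.

For a given $n$ with $\rho_0\ge1$ and $d\ge2$, the two theorems also agree in order, but the ratio of the constants may then grow linearly with $d$. They show that the full effect of $k$ is felt only when $\log\rho_0$ is at least of order $L_k$. We have not tried to make the numerical constants small.

## 3. CANCELLATION BETWEEN COMPONENTS

The double sum in (2.4) equals $Q_2(f)$. Its diagonal terms are the positive numbers $Q_2(g_l)$, but the other terms can be negative. The next result, which drives Theorem 1, says how much of the diagonal can be lost.

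**THEOREM 3.** *(a) For every $d$, every $H$ and every density (2.3),*

$$\max_lQ_2(g_l)\le T_kQ_2(f),$$

*where $T_k=\exp(26k^{1/2})$ in the general case and $T_k=36k^3$ in the common covariance case.*

*(b) There is an absolute constant $c'>0$ such that, for all sufficiently large $k$, some univariate mixture with at most $k$ components has $\max_lQ_2(g_l)\ge\exp(c'k^{1/2})Q_2(f)$.*

No separation of the components is assumed. Positivity of the weights is essential, since two nearly identical components of opposite sign cancel to any desired extent.

## 4. HIGHER ORDER FORMULAE

Formula (2.4) can be refined without leaving matrix algebra. For each pair $(l,l')$, with $A$ and $\delta$ as before, define

$$\gamma_j=2^{j-1}(j-1)!\,\big[\mathrm{tr}\{(HA)^j\}-j\,\delta^TA(HA)^j\delta\big],$$

$$P_0^{ll'}=1,\qquad P_j^{ll'}=\sum_{i=0}^{j-1}\binom{j-1}{i}\gamma_{j-i}P_i^{ll'}.$$

This is the familiar recursion from cumulants to moments, applied to normal quadratic forms in, for example, Chacón & Duong (2015). Note that $P_2^{ll'}$ is the expression in square brackets in (2.4).

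Let $m_j^*=E(Z+Z')^j$, where $Z'$ is an independent copy of $Z$. Put $c_0=-n^{-1}$ and, for $j\ge1$,

$$c_j=(-1)^j\{(1-n^{-1})m_{2j}^*-2m_{2j}\}/(2j)!.$$

The approximation of order $r$ is

$$\mathrm{AMISE}_r=V+\sum_{l,l'}w_lw_{l'}\phi_{\Sigma_l+\Sigma_{l'}}(\delta)\sum_{j=0}^rc_jP_j^{ll'}.$$

Formula (2.4) results from taking $r=2$ and dropping the multiples of $n^{-1}$ from the $c_j$.

**THEOREM 4.** *Let $f$ be given by (2.3), let $r\ge2$ and suppose that $m_{2r+2}<\infty$. For all $d$, $n$ and $H$,*

$$|\mathrm{MISE}-\mathrm{AMISE}_r|\le\frac{4m_{2r+2}^*}{m_2^2(2r+2)!}\,\{\tau+2\lambda(30L_k+r)\}^{r-1}B.$$

*If $K$ has compact support then $\mathrm{AMISE}_r\to\mathrm{MISE}$ as $r\to\infty$, for every $n$ and $H$.*

Thus exact error calculations for kernels such as the spherical Epanechnikov kernel require no numerical integration.

## 5. MINIMIZATION OF AMISE AND MISE

Theorem 1 is useful only for small $H$, whereas the infimum of MISE is taken over all window width matrices. The two minima can nevertheless be compared.

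**THEOREM 5.** *Let $d\ge2$, let $K=\phi_I$ and let $f$ be given by (2.3). Let $H_*$ minimize AMISE, and put $\varepsilon=3\tau+30\lambda L_k$, evaluated at $H_*$. Then*

$$\{1-(d+2)\varepsilon\}\,\mathrm{AMISE}(H_*)\le\inf_H\mathrm{MISE}(H)\le\mathrm{MISE}(H_*)\le\mathrm{AMISE}(H_*).$$

So when $(d+2)\varepsilon$ is small, the matrix obtained from (2.4) is nearly optimal for the exact criterion.

## 6. EXAMPLE

The densities that make Theorem 2 work are very flat and carry a faint, rapid ripple. For an integer $J$ put

$$S=2\cdot4^J,\qquad b=(J/2)^{1/2},\qquad a=3^{-J}e^{-J/2},$$

and consider the univariate function

$$f_*(x)=\phi_S(x)+a\,\phi_2(x)\cos(bx),\tag{6.1}$$

where subscripts denote variances. For large $J$ the ripple supplies almost all of $R(f_*'')$. Its squared frequency is of order $J$, so the asymptotic bias formula requires $h^2J$ to be small.

Yet $f_*$ can be reproduced accurately by components whose variances are all at least one. We do this with exponentially many components of equal variance, and with only $O(J^2)$ components of geometrically increasing variances. These counts are the source of the orders $\log k$ and $k^{1/2}$.

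**LEMMA 1.** *There is a $J_0$ such that for each integer $J\ge J_0$ there exist*

*(i) a univariate normal mixture density with at most $224J^2$ components, all of variance at least 1, and*

*(ii) a univariate normal mixture density with at most $e^{2J}$ components, all of variance 1,*

*each of which, when denoted by $f_1$, satisfies*

$$U:=\int_{t^2\ge J/8}t^4|\tilde f_1|^2\,dt\ge e^{-4J},\qquad\int_{t^2<J/8}t^4|\tilde f_1|^2\,dt\le U/4.$$

## APPENDIX

Let $\nu$ be the probability measure on $\mathbb R^d$ with density proportional to $q^2|\tilde f|^2$, and let $E_\nu$ denote expectation under it. The proof of Theorem 1 uses Theorem 3(a), which is proved independently below.

### Proof of Theorem 1

Put $\theta=1/(2\lambda)$. We first show that, for each $l$,

$$(2\pi)^{-d}\int q^2e^{\theta q}|\tilde\phi_{\Sigma_l}|^2\,dt\le4e^{\theta\tau}Q_2(\phi_{\Sigma_l}).\tag{A.1}$$

After a linear change of variable, $|\tilde\phi_{\Sigma_l}|^2=e^{-t^Tt}$ and $q=\sum a_it_i^2$, with $\theta a_i\le\frac12$ and $\sum a_i\le\tau$. Substitute $s_i=(1-\theta a_i)^{1/2}t_i$. Then $e^{\theta q-t^Tt}=e^{-s^Ts}$ and $q(t)\le2q(s)$. The Jacobian is $\prod(1-\theta a_i)^{-1/2}\le e^{\theta\tau}$. This proves (A.1).

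By convexity, $|\tilde f|^2\le k\sum|\tilde g_l|^2$ and $|\tilde f|^2\le\sum w_l|\tilde\phi_{\Sigma_l}|^2$. Hence

$$E_\nu e^{\theta q}\le4e^{\theta\tau}\min\Big\{k^2\,\frac{\max_lQ_2(g_l)}{Q_2(f)},\ \frac{\rho V}B\Big\}.\tag{A.2}$$

In both cases $\log(4k^2T_k)\le30L_k$, so Theorem 3(a) and Jensen's inequality give

$$E_\nu q\le\theta^{-1}\log E_\nu e^{\theta q}\le\tau+60\lambda L_k.\tag{A.3}$$

Let $\beta=B/(V+B)$, so that $V/B\le1/\beta$. The second bound in (A.2), with $\beta\log(1/\beta)\le1/e$, gives

$$\beta E_\nu q\le\tau+2\lambda\beta\log(4\rho/\beta)\le\tau+6\lambda\log(e+\rho).\tag{A.4}$$

Taylor's inequalities for the cosine give

$$0\le1-\kappa(q)\le\tfrac12m_2q,\qquad\tfrac12m_2q-\{1-\kappa(q)\}\le\tfrac1{24}m_4q^2.$$

Therefore $0\le(\frac12m_2q)^2-\{1-\kappa(q)\}^2\le m_2m_4q^3/24$, and integration yields

$$0\le B-\mathrm{ISB}\le\frac{m_4}{6m_2}\,B\,E_\nu q.\tag{A.5}$$

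With (A.3) this proves (2.6). It also shows that $\Delta\ge0$.

For the variance term, convexity gives $R(K_H*f)\le R(f)\le\max_l(4\pi)^{-d/2}|\Sigma_l|^{-1/2}$. Two applications of Jensen's inequality give

$$R(K)\ge\exp\int K\log K\ge\exp\int K\log\phi_{m_2I}=(2\pi em_2)^{-d/2}.$$

By the inequality of arithmetic and geometric means,

$$\frac{n^{-1}R(K_H*f)}V\le\Big(\frac{em_2}2\Big)^{d/2}\max_l|H\Sigma_l^{-1}|^{1/2}\le\Big(\frac{em_2\tau}{2d}\Big)^{d/2}.\tag{A.6}$$

Since $m_4\ge m_2^2$ and $\Delta\le1$, we may assume that $m_2\tau\le1$. For $d\ge2$ the last member of (A.6) is then at most $em_2\tau/4$. Combining (2.2) with (A.3)–(A.6),

$$\Delta\le\frac e4m_2\tau+\frac{m_4}{6m_2}\big[\tau+60\lambda\min\{L_k,\log(e+\rho)\}\big].$$

This implies (2.5), because $e/4+1/6<1$. For $d=1$ the last member of (A.6) is at most $(2m_2\tau)^{1/2}$. ∎

### Proof of Lemma 1

Write $\|g\|^2=\int t^4|\tilde g|^2\,dt$. Limits are taken as $J\to\infty$.

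Since $2^{5/2}>3e^{1/2}$, we have $\|\phi_S\|=O(2^{-5J/2})=o(a)$. The second term of (6.1) has Fourier transform

$$\tfrac12a\{e^{-(t-b)^2}+e^{-(t+b)^2}\}.$$

The norm of this term restricted to $|t|<b/2$ is at most $ab^{5/2}e^{-b^2/4}=o(a)$. Its norm restricted to $b\le t\le b+1$ is at least $ab^2/(2e)$.

It therefore suffices to find a positive combination $g$ of normal densities, of the required type, with

$$\|g-f_*\|=o(a),\qquad\int g=\int f_*=1+ae^{-b^2}\le2.\tag{A.7}$$

Indeed, $|t|\ge b/2$ means $t^2\ge J/8$. So for large $J$ the density $f_1=g/\int g$ has $U\ge a^2\ge e^{-4J}$, and its integral over $t^2<J/8$ is $o(a^2)$.

*Discretization.* Let $p$ be continuous and not identically zero, with $0\le p\le6\phi_v$ for some $v\ge1$. The $N$-point Gauss rule for $p$ is a positive measure $\pi_N$ with $N$ atoms and the same moments as $p$ through order $2N-1$ (Szegő, 1975, Section 3.4). Its moment of order $2N$ is no larger than that of $p$, since the rule assigns zero to the square of the $N$th monic orthogonal polynomial. Taylor's theorem gives

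$$|\tilde\pi_N(t)-\tilde p(t)|\le12(vt^2/2)^N/N!\le12\{evt^2/(2N)\}^N.$$

This is at most $12e^{-N}$ when $t^2\le N/(4v)$, and the left-hand side never exceeds 12. Thus

$$e^{-t^2/2}|\tilde\pi_N-\tilde p|\le12e^{-t^2/4}e^{-N/(16v)},$$

and, for an absolute constant $C$,

$$\|\phi_1*(\pi_N-p)\|\le Ce^{-N/(16v)}.\tag{A.8}$$

We also use the following identity, which is checked by taking Fourier transforms:

$$\phi_1*\{\phi_1\cos(2b\,\cdot)\}=e^{-b^2}\phi_2\cos(b\,\cdot).\tag{A.9}$$

*Construction (i).* Put $p=\phi_7-\frac13\phi_1$ and $p_0=\phi_1\{1+\cos(2b\,\cdot)\}$. As $\phi_1\le7^{1/2}\phi_7$, both lie between $0$ and $6\phi_7$. Let $D_jg(x)=2^{-j}g(2^{-j}x)$, so that $\|D_jg\|=2^{-5j/2}\|g\|$. Applying $D_j$ to $\phi_8=\frac13\phi_2+\phi_1*p$ gives

$$\phi_{2\cdot4^{j+1}}=\tfrac13\phi_{2\cdot4^j}+D_j(\phi_1*p).$$

Iterating this relation and using (A.9),

$$f_*=3^{-J}\phi_1*p_0+\sum_{j=0}^{J-1}3^{j+1-J}D_j(\phi_1*p).$$

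Replace $p$ and $p_0$ by their Gauss rules with $N=112J$. The result $g$ has the same integral as $f_*$. It has at most $112J(J+1)\le224J^2$ components, with variances among $1,4,\ldots,4^{J-1}$. By (A.8) with $v=7$,

$$\|g-f_*\|\le Ce^{-J}3^{-J}\Big\{1+3\sum_{j\ge0}(3\cdot2^{-5/2})^j\Big\}=o(a).$$

*Construction (ii).* By (A.9), $f_*=\phi_1*p_1$ with $p_1=\phi_{S-1}+3^{-J}\phi_1\cos(2b\,\cdot)$. Since $(S-1)^{1/2}\le3^J$, we have $0\le p_1\le2\phi_{S-1}$. Replace $p_1$ by its Gauss rule with $N=32SJ$, which is at most $e^{2J}$ for large $J$. By (A.8) the error is at most $Ce^{-2J}=o(a)$. So (A.7) holds in both cases. ∎

### Proof of Theorem 2

A nonsingular linear change of coordinates multiplies all terms of MISE and AMISE by the same factor. So we may take $\Sigma_0=I$ and $H$ diagonal, with largest entry $\lambda_0$ in the first position.

For all real $x$,

$$1-\cos x\le\tfrac12x^2\{1-\min(1,x^2)/13\}.$$

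For $|x|\le1$ this follows from the Taylor bound of degree six. For $|x|\ge1$ it follows from $\sin^2(x/2)/(x/2)^2\le4\sin^2(1/2)<12/13$.

Put $Y=Z/m_2^{1/2}$ and $u=m_2q$. Since $E\{Y^2\,1(Y^2\ge\frac12)\}\ge\frac12$, we have $E\{Y^2\min(1,uY^2)\}\ge\frac14\min(1,u)$. Hence

$$1-\kappa(q)\le\tfrac12m_2q\{1-\min(1,m_2q)/52\},$$

and so $1-\mathrm{ISB}/B\ge E_\nu\min(1,m_2q)/52$. In view of (2.2),

$$B\ge V\ \text{ and }\ \nu(q\ge y)\ge\tfrac12\quad\Longrightarrow\quad\Delta\ge\min(1,m_2y)/208.\tag{A.10}$$

First take $f=\phi_I$, for which $B/V=\rho_0\ge1$. If $t$ is $N(0,\frac12I)$ then

$$\tfrac14\tau_0^2\le Eq^2\le\tfrac34\tau_0^2.\tag{A.11}$$

So $\nu(q<\tau_0/4)\le(\tau_0/4)^2/Eq^2\le\frac14$, and (A.10) applies with $y=\tau_0/4$.

Let $L=\min\{L_k,d^{-1}\log\rho_0\}$ and $J=\lfloor L/15\rfloor$. If $J<J_0$ or $\lambda_0J<\tau_0$, then $\lambda_0L$ is at most an absolute multiple of $\tau_0$, because $\lambda_0\le\tau_0$. The choice $f=\phi_I$ then proves the theorem.

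Suppose therefore that $J\ge J_0$ and $\tau_0\le\lambda_0J$. We may assume that $J_0\geq1$ is so large that $4\pi^{1/2}J^2\le e^{2J}$. In the general case $224J^2\le k$, and in the common covariance case $e^{2J}\le k$. Take the corresponding $f_1$ from Lemma 1 and put

$$f(x)=f_1(x_1)\prod_{i=2}^d\phi_T(x_i),\qquad T=e^{3J}.$$

Then $f\in\mathscr M_k$.

Write $q=\lambda_0t_1^2+q'$ and $M=(\pi/T)^{(d-1)/2}$. The last $d-1$ coordinates contribute to $|\tilde f|^2$ a factor equal to $M$ times the $N\{0,I/(2T)\}$ density. Under that density,

$$E(q')^2\le\tfrac34(\tau_0/T)^2\le(\lambda_0J/T)^2.$$

Also $\int|\tilde f_1|^2\le\pi^{1/2}$, because $|\tilde f_1(t)|\le e^{-t^2/2}$. Lemma 1 now gives

$$\int_{t_1^2\ge J/8}q^2|\tilde f|^2\ge M\lambda_0^2U$$

and

$$\int_{t_1^2<J/8}q^2|\tilde f|^2\le2M\lambda_0^2\big(\tfrac14U+\pi^{1/2}J^2e^{-6J}\big)\le M\lambda_0^2U.$$

Thus $\nu(q\ge\lambda_0J/8)\ge\frac12$. Moreover, by (A.11),

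$$\frac{Q_2(f)}{Q_2(\phi_I)}\ge\frac{M\lambda_0^2U}{\frac34\pi^{d/2}\tau_0^2}\ge\frac{e^{-3(d-1)J/2}e^{-4J}}{2J^2}\ge e^{-15dJ}\ge\rho_0^{-1},$$

so that $B\ge V$. Hence (A.10) applies with $y=\lambda_0J/8$. Since $\tau_0+\lambda_0L\le31\lambda_0J$, the theorem follows. ∎

### Proof of Theorem 3

We need a bound on sign changes over a half line.

**LEMMA 2.** *Let $G(x)=\sum_{l=1}^ra_l\phi_{s_l}(x-\xi_l)$, with $r\ge0$ and all $a_l>0$. Let $\ell$ be a nondecreasing affine function, and let $\Psi(x)=\int_0^\infty e^{-ux}\psi(u)\,du$ with $\psi$ real and integrable. Suppose that*

$$G(0)-\ell(0)+\int_0^\infty|\psi|<0.\tag{A.12}$$

*Then there are no points $0<x_1<\cdots<x_{2r+1}$ at which $G-\ell+\Psi$ has the strict signs $+,-,+,\ldots,+$.*

*Proof.* Suppose that there are such points. We pass to a random walk with a small step $h$. Call a pair of integers $(i,j)$ a *site* if $j\ge0$, $i\ge-j$ and $i+j$ is even. Its *level* is $j$, and its *parents* are the sites $(i\pm1,j+1)$.

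For each $l$ choose a site $(i_l,j_l)$, called a *source*, such that $hi_l\to\xi_l$ and $h^2j_l\to s_l$ as $h\to0$. For $j\le j_l$, let $\Gamma_l(i,j)$ be $a_l/(2h)$ times the probability that a simple symmetric random walk from $i$ is at $i_l$ after $j_l-j$ steps. For $j>j_l$ put $\Gamma_l(i,j)=0$. Define

$$W(i,j)=\sum_l\Gamma_l(i,j)-\ell(hi)+\int_0^\infty e^{-uhi}(\cosh uh)^{-j}\psi(u)\,du,$$

and define $W^+$ in the same way with $|\psi|$ in place of $\psi$. The integrals converge because $e^{-uhi}(\cosh uh)^{-j}\le2^j$ at every site. Clearly $W\le W^+$.

The affine term and the integral each equal the average of their values at the two parents. So does $\Gamma_l$, except at its source, where it exceeds that average. Consequently, for either $W$ or $W^+$:

- a site with a negative value has a parent with a negative value;
- a site with a positive value, unless it is a source, has a parent with a positive value.

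By the de Moivre–Laplace local limit theorem, $\Gamma_l(i,0)\to a_l\phi_{s_l}(x-\xi_l)$ when $hi\to x$. Fix $h$ small enough that $W^+(0,0)<0$, as (A.12) permits, and that $W$ has the signs $+,-,\ldots,+$ at $2r+1$ ordered sites of level zero to the right of the origin.

We now follow parents. From the origin we obtain an infinite path $\mathcal B$ along which $W^+<0$, and hence $W<0$. From each of the $r$ negative sites we obtain an infinite path along which $W<0$. From each of the $r+1$ positive sites we obtain a path along which $W>0$, which we stop if it reaches a source.

A positive path and a negative path never share a site. Since steps are $\pm1$ and sites of one level have the same parity, they keep their initial order. Thus every positive path stays to the right of $\mathcal B$, and any two positive paths are separated by a negative one.

At a level above all the sources, $W^+$ is nonincreasing in $i$. At such a level $W\le W^+<0$ everywhere to the right of $\mathcal B$. Every positive path must therefore stop at a source, and different positive paths stop at different sources. This requires $r+1$ sources, a contradiction. ∎

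*Part (a) for $d=1$.* We show that if $f$ is a positive combination of $k$ normal densities and $g$ is one of its terms, then

$$R(g'')\le T_kR(f'').\tag{A.13}$$

The ratio of the two sides is unchanged by affine changes of variable and by multiplying $f$ by a constant. So take $g(x)=e^{-x^2/2}$, for which $R(g'')=\frac34\pi^{1/2}$. Let $\ell$ be the tangent to $f$ at zero. Reflecting if necessary, assume that $\ell$ is nondecreasing. With $\epsilon^2=R(f'')$, Taylor's formula and the Cauchy–Schwarz inequality give

$$|f(x)-\ell(x)|\le3^{-1/2}\epsilon x^{3/2}\qquad(x\ge0).\tag{A.14}$$

For the general case put $G=f-g$, which has $k-1$ terms and satisfies $G(0)-\ell(0)=-1$. Let $\omega=(8k)^{1/2}$ and

$$\psi(u)=(\pi u)^{-1/2}e^{-u}\cos(\omega\log u).$$

Then $\int|\psi|<1$, so (A.12) holds. Euler's integral and the identity $|\Gamma(\frac12+i\omega)|^2=\pi/\cosh\pi\omega$ show that, for some $\vartheta$,

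$$\Psi(x)=(\cosh\pi\omega)^{-1/2}(1+x)^{-1/2}\cos\{\omega\log(1+x)-\vartheta\}.$$

Choose $2k-1$ successive points at which the cosine equals $1,-1,\ldots,1$, beginning with the first maximum for which $1+x\ge2\omega$. Since $2k\pi/\omega=\pi\omega/4$, they all satisfy

$$2\omega\le1+x\le2\omega e^{\pi\omega/4},\qquad|\Psi(x)|\ge e^{-\pi\omega/2}(1+x)^{-1/2}.$$

They also satisfy $g(x)\le\frac12|\Psi(x)|$. This follows from $1+x\le e^x$ and

$$x^2-x\ge(2\omega-1)(2\omega-2)\ge\pi\omega+2\log2,$$

where the last step uses $\omega\ge8^{1/2}$.

By Lemma 2, $|G-\ell|\ge|\Psi|$ at one of these points. There $|f-\ell|\ge\frac12|\Psi|$, so (A.14) gives

$$\epsilon\ge\tfrac12\,3^{1/2}e^{-\pi\omega/2}(1+x)^{-2}\ge3^{1/2}e^{-\pi\omega}/(64k).$$

Hence

$$R(g'')/R(f'')\le1024\pi^{1/2}k^2\exp\{2\pi(8k)^{1/2}\}\le\exp(26k^{1/2}).$$

When the variances are equal it suffices to treat the term $g$ with the largest weight. Then $\int f\le(2\pi)^{1/2}k$, and $\ell(x)\ge f(0)\ge1$ for $x\ge0$. Integrating (A.14) over $[0,5k]$ gives

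$$(2\pi)^{1/2}k\ge5k-\tfrac25\,3^{-1/2}\epsilon\,(5k)^{5/2}.$$

So $\epsilon\ge0.193k^{-3/2}$, and $R(g'')\le36k^3\epsilon^2$. This completes the proof of (A.13).

*Part (a) for general $d$.* Fix $v\ne0$. On each line parallel to $v$, the function $g_l$ is a positive multiple of a univariate normal density. If the $\Sigma_l$ are equal then these densities have equal variances. Apply (A.13) on each line, integrate over the lines and use Parseval's identity to obtain

$$\int(t^Tv)^4|\tilde g_l|^2\,dt\le T_k\int(t^Tv)^4|\tilde f|^2\,dt.$$

Now let $v$ be a $N(0,H)$ vector and take expectations. As $E(t^Tv)^4=3q^2$, we get $Q_2(g_l)\le T_kQ_2(f)$.

*Part (b).* For $d=1$ the ratio in question does not depend on $H$, so let $H=1$. Take $f$ from Lemma 1(i) with $J=\lfloor k^{1/2}/15\rfloor$. Then $\tau=\lambda\le1$ and $\nu(q\ge J/8)\ge\frac12$. By (A.2),

$$\tfrac12e^{J/16}\le E_\nu e^{q/2}\le4e^{1/2}k^2\max_lQ_2(g_l)/Q_2(f),$$

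which gives the result for large $k$. ∎

### Proof of Theorem 4

For $s$ near zero, Fourier inversion gives

$$\sum_{j\ge0}\frac{s^j}{j!}Q_j(f)=(2\pi)^{-d}\int e^{sq}|\tilde f|^2\,dt=\sum_{l,l'}w_lw_{l'}\phi_{\Sigma_l+\Sigma_{l'}-2sH}(\delta).$$

Expanding $\log|I-2sHA|$ and $A(I-2sHA)^{-1}$ in powers of $s$ shows that

$$\phi_{\Sigma_l+\Sigma_{l'}-2sH}(\delta)=\phi_{\Sigma_l+\Sigma_{l'}}(\delta)\exp\Big(\sum_{j\ge1}\gamma_js^j/j!\Big).$$

By Leibniz's rule the $j$th derivative of the exponential at zero is $P_j^{ll'}$. Therefore $\mathrm{AMISE}_r=V+\sum_{j=0}^rc_jQ_j(f)$.

On the other hand, (2.1) can be written

$$\mathrm{MISE}=V+(2\pi)^{-d}\int\{1-2\kappa(q)+(1-n^{-1})\kappa(q)^2\}|\tilde f|^2\,dt,$$

where $\kappa(q)^2=E\cos\{q^{1/2}(Z+Z')\}$. The expression in braces has Taylor polynomial $\sum_{j\le r}c_jq^j$.

The remainders for $\kappa$ and $\kappa^2$ both have sign $(-1)^{r+1}$. Their sizes are at most $q^{r+1}/(2r+2)!$ times $m_{2r+2}$ and $m_{2r+2}^*$ respectively. They enter with opposite signs, and $m_{2r+2}^*\ge2m_{2r+2}$. Hence

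$$|\mathrm{MISE}-\mathrm{AMISE}_r|\le\frac{m_{2r+2}^*}{(2r+2)!}Q_{r+1}(f)=\frac{4m_{2r+2}^*}{m_2^2(2r+2)!}\,B\,E_\nu q^{r-1}.$$

The function $(r-2+\log x)^{r-1}$ is concave on $x\ge1$. By Jensen's inequality and (A.3),

$$E_\nu q^{r-1}\le\theta^{-(r-1)}(r-2+\log E_\nu e^{\theta q})^{r-1}\le\{\tau+2\lambda(30L_k+r)\}^{r-1}.$$

This proves the bound. If $K$ has compact support then $m_{2r+2}^*$ grows at most geometrically, and the bound tends to zero by Stirling's formula. ∎

### Proof of Theorem 5

The last inequality is part of Theorem 1 and the middle one is trivial. For the first we may assume that $(d+2)\varepsilon<1$.

Regard $B$ as a nonnegative definite quadratic form in $H$, with bilinear form $\langle\cdot,\cdot\rangle$. Use an asterisk for values at $H_*$. Setting the derivative of AMISE at $H_*$ equal to zero gives

$$\langle H_*,H\rangle=\tfrac14V_*\,\mathrm{tr}(H_*^{-1}H)$$

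for every symmetric $H$. In particular $B_*=dV_*/4$, so $\mathrm{AMISE}(H_*)=(1+4/d)B_*$. By the Cauchy–Schwarz inequality,

$$\mathrm{tr}^2(H_*^{-1}H)\le d^2B(H)/B_*.$$

Suppose that $H$ is positive definite and $B(H)\le\mathrm{AMISE}(H_*)$. Then $\mathrm{tr}(H_*^{-1}H)\le d+2$, so $(d+2)H_*-H$ is nonnegative definite. The values of $\tau$ and $\lambda$ at $H$ are thus at most $d+2$ times those at $H_*$. As $m_4/m_2=3$, inequality (2.5) gives

$$\mathrm{MISE}(H)\ge\{1-(d+2)\varepsilon\}\mathrm{AMISE}(H)\ge\{1-(d+2)\varepsilon\}\mathrm{AMISE}(H_*).$$

Otherwise choose $s\in(0,1)$ with $B(sH)=\mathrm{AMISE}(H_*)$. The same bounds on $\tau$ and $\lambda$ hold at $sH$. Since $\kappa(q)=e^{-q/2}$ is decreasing, (2.6) gives

$$\mathrm{MISE}(H)\ge\mathrm{ISB}(H)\ge\mathrm{ISB}(sH)\ge\{1-(d+2)\varepsilon\}\mathrm{AMISE}(H_*).\qquad∎$$
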